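\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{On the Optimality of the Gittins Index Rule for Many Identical
Multi-State Channels under a No-Recall Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each slot a user senses $M$ out of $N$ independent, identical, stationary
$K$-state Markov channels and collects rewards that depend on their states.
Although this is a restless bandit problem with multiple plays, we prove that the
classical Gittins index rule is exactly optimal, for discounted and for average
reward, once $N/M$ exceeds a constant independent of $M$ and $N$. We assume a
no-recall condition on a single channel and a spectral non-degeneracy condition.
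The states need not be ordered, the rewards need not be widely separated, and the
channel memory may be arbitrarily long. The conditions are sharp in the following
sense: for almost every channel that violates them, if $M$ and $N/M$ are large,
the optimal reward per sensed channel exceeds by a constant that of every policy
that leaves each abandoned channel alone for a long time. For block fading with
geometric block lengths, almost every reward vector and large $N/M$, it is optimal
to keep a channel exactly when its reward exceeds an expectile of the reward
distribution. The myopic policy uses the mean instead, and can lose an arbitrarily
large factor.
\end{abstract}

\section{Introduction and Literature Survey}

\subsection{Motivation}

A user who can observe only the channels on which it transmits must keep deciding
whether to stay on a channel or to try another one. For identical, positively
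correlated two-state channels the answer is the myopic one: stay after a good
observation, and otherwise move to the channel most likely to be good.

With three or more states a new question appears, namely whether to leave a
channel of medium quality in the hope of finding a better one. The longer a good
state lasts, the more such a search is worth, and the myopic policy ignores this.
Ouyang and Teneketzis \cite{OT} proved that the myopic policy remains optimal for
a class of stochastically ordered multi-state channels. In their class a single
idle slot brings the belief about any channel between two adjacent rows of the
transition matrix. This excludes channels with three or more long-lasting quality
levels.

They also noticed that, in one of their cases, the myopic policy agrees with the
Gittins index rule. That rule was designed for a single play and for arms that
freeze when idle, so there is no general reason for it to be optimal here. We show
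that, when channels are plentiful, it remains exactly optimal in a regime that
includes long memory, where the myopic policy can be far from optimal.

\subsection{Related Work}

For identical, positively correlated two-state channels, optimality of the myopic
policy was developed in \cite{ZKL,ALJZK}. It was extended to multiple plays in
\cite{AL}, where the link with the Gittins index is also pointed out. For these
channels Whittle's index policy is myopic \cite{LZ}. For multi-state channels,
\cite{OT} assumes stochastic monotonicity, the one-slot condition just described,
and sufficiently separated rewards. Later sufficient conditions use
likelihood-ratio orders or eigenvalue bounds, and cover noisy observations and
multiple plays; see \cite{Wang} and the survey \cite[Sec.~7]{NM}. All of these
results concern the myopic policy.

General restless bandits \cite{Whittle} are PSPACE-hard \cite{PT}, and most other
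guarantees are approximate. For finite-state arms, Whittle's policy is
asymptotically optimal under a global attractor condition \cite{WW}, with an
exponentially small gap in non-degenerate cases \cite{GGY}. A
$(2+\epsilon)$-approximation is known for non-identical two-state channels
\cite{GMS}. Recent work on partially observed multi-state arms studies
indexability and the computation of Whittle's index \cite{Liu,LJ,MKK}.

Closest to our result in spirit are the classical bandits with infinitely many
identical arms. There a discarded arm need never be recalled \cite{BS}, and the
Gittins index rule is optimal even with multiple plays \cite{BV}. The threshold
that we obtain for block fading with average reward is the one found for mortal
bandits in \cite{CKRU}. These models have an unlimited supply of untouched arms.
With finitely many channels, abandoned channels must be used again, they never
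recover completely, and exact optimality requires using them in the right order.

\subsection{Contribution of the Paper}

Throughout, the channels are independent, identical and initially stationary.
\begin{enumerate}[1)]
\item Under a no-recall condition (C1) and a spectral condition (C2), the Gittins
index rule is exactly optimal for all $M\ge1$ and $N\ge c_0M$
(Theorem~\ref{thm:main}). The constant $c_0$ depends only on the transition
matrix, the rewards and the discount factor. With discounting, no other policy is
optimal.
\item For almost every transition matrix and reward vector, either (C1) and (C2)
hold, or prompt returns to abandoned channels gain a constant per sensed channel
when $M$ and $N/M$ are large (Theorems~\ref{thm:conv} and~\ref{thm:dich}).
\item For geometric block fading with any number of states and almost every reward
vector, we give the optimal policy in closed form when $N/M$ satisfies an explicit
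bound (Theorem~\ref{thm:block}).
\end{enumerate}
To our knowledge, Theorem~\ref{thm:main} is the first exact optimality theorem for
a non-myopic index rule in this model. It does not contain the theorem of
\cite{OT}, which holds for every $N$ and every finite horizon. We also answer a
question left open there: under the conditions of \cite{OT}, the myopic policy
always selects a channel of largest Gittins index (Theorem~\ref{thm:OT}).

Two ideas are borrowed. Charging a fixed price per play comes from
\cite{Whittle,Weber}, and the resulting accounting resembles that of \cite{GMS}.
Proving optimality together with bounds on value differences, in one induction,
follows \cite{ALJZK,OT}. The new ingredient is a family of such bounds that needs
no ordering and is uniform in $M$ and in the horizon, even without discounting.

\subsection{Organization}

Section~\ref{sec:model} states the problems, and Section~\ref{sec:char} rewrites
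the reward in terms of the Gittins index. Section~\ref{sec:main} proves the main
theorem, and Section~\ref{sec:sharp} examines what happens when its conditions
fail. Section~\ref{sec:block} treats block fading, and Section~\ref{sec:myopic}
makes the comparison with the myopic policy. Section~\ref{sec:concl} concludes.
Properties 1--10 are proved in Appendices A--D.

\section{Model and Optimization Problems}\label{sec:model}

\subsection{The Model}

The channel states $X^n_t$, $n=1,\dots,N$, $t=0,1,\dots$, form $N$ independent
Markov chains on $S=\{1,\dots,K\}$. Their common transition matrix $P$ is
irreducible and aperiodic, with rows $P_1,\dots,P_K$ and stationary distribution
$\mu$. Each $X^n_0$ has distribution $\mu$.

In slot $t$ the user chooses a set $U_t$ of $M$ channels, observes their states,
and earns
\[
r_t=\sum_{n\in U_t}R(X^n_t),\qquad R\in\mathbb R^K .
\]
A policy $g$ chooses $U_t$, possibly at random, from the earlier choices and
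observations. We assume that the vector $PR$ is not constant, since otherwise all
policies have the same expected reward.

Distributions are row vectors and functions on $S$ are column vectors. We write
$\one$ for the all-ones vector, $v^+$ for the entrywise positive part of a vector
$v$, and $\osc v=\max v-\min v$. The total variation distance is
$\|b-b'\|=\frac12\sum_i|b(i)-b'(i)|$, so that $|(b-b')v|\le\|b-b'\|\osc v$.

\subsection{The Optimization Problems}

Fix $\beta\in(0,1]$ and put $J^g_T=E^g\sum_{t<T}\beta^tr_t$. We normalize both
criteria per slot and per sensed channel.

\smallskip
\noindent\textit{Problem (P1), for $\beta<1$.} Maximize
$J^g=\frac{1-\beta}{M}\lim_{T\to\infty}J^g_T$.

\smallskip
\noindent\textit{Problem (P2), for $\beta=1$.} Maximize
$J^g=\liminf_{T\to\infty}\frac1{MT}J^g_T$.

\begin{definition}
The Gittins index \cite{Gittins} of a distribution $b$ on $S$ is
\[
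\nu(b)=\sup_\tau\frac{E_b\sum_{t<\tau}\beta^tR(X_t)}{E_b\sum_{t<\tau}\beta^t}.
\]
Here $X$ is a single chain with $X_0\sim b$, and $\tau\ge1$ ranges over random
times of finite mean such that $\{\tau>t+1\}$ is determined by $X_0,\dots,X_t$.
The Gittins index rule $g^G$ senses $M$ channels whose conditional distributions
have the largest indices. Ties are broken arbitrarily.
\end{definition}

\section{Characteristics of the Optimization Problems}\label{sec:char}

A channel last sensed $k\ge1$ slots ago, and found then in state $i$, has
\emph{label} $(i,k)$ and \emph{age} $k$. Its belief is the $i$th row of $P^k$. A
channel never sensed has the label \emph{fresh}, age $\infty$ and belief $\mu$.
Given the history, the channel states are independent and distributed according to
these beliefs. We use the same letter $b$ for a label and its belief. The label
one idle slot later is denoted by $b^\uparrow$, and the label of channel $n$ in
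slot $t$ by $b^n_t$.

A \emph{configuration} is a list of $N$ labels such that
\begin{equation}\label{eq:ages}
\text{for every $k\ge1$, at most $Mk$ of the labels have age at most $k$.}
\end{equation}
The initial list is a configuration, and every action preserves \eqref{eq:ages}.

Let $I=\mathbb R$ if $\beta<1$, and $I=(\mu R,\infty)$ if $\beta=1$. For a price
$z\in I$, define
\[
f_z(i)=\sup_\tau E_i\sum_{t<\tau}\beta^t\bigl(R(X_t)-z\bigr).
\]
Put $\lambda=\nu(\mu)$, the index of a fresh channel, and $f=f_\lambda$.

\begin{prop}\label{p:index}
\begin{enumerate}[(i)]
\item For $z\in I$, the vector $f_z$ is finite and continuous in $z$. It is the
only solution of $v=R-z\one+\beta(Pv)^+$.
\item For $z\in I$, the numbers $\nu(b)-z$ and $bf_z$ have the same sign.
\item We have $\lambda\in I$ and
\begin{equation}\label{eq:f}
R=\lambda\one+f-\beta(Pf)^+,\qquad \mu f=0,
\end{equation}
and $Pf$ has both positive and negative entries. Conversely, if $\mu v=0$,
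$Pv\neq0$ and $R=z\one+v-\beta(Pv)^+$, then $PR$ is not constant and
$(\lambda,f)=(z,v)$.
\end{enumerate}
\end{prop}

Define
\[
W=(Pf)^+,\qquad C=\{i:Pf(i)>0\},\qquad D=S\setminus C .
\]
Both $C$ and $D$ are nonempty. A channel just seen in state $i$ has a larger index
than a fresh channel exactly when $i\in C$.

\begin{prop}\label{p:acc}
For every policy $g$ and horizon $T$,
\begin{equation}\label{eq:acc}
J^g_T-M\lambda\sum_{t<T}\beta^t
=E^g\sum_{t<T}\sum_{n\in U_t}\beta^t\bigl(b^n_tf-\beta W(X^n_t)\bigr).
\end{equation}
\end{prop}

If a channel is seen in $i\in C$ and is sensed again in the next slot, the terms
$-\beta^{t+1}W(i)$ and $\beta^{t+1}Pf(i)$ in \eqref{eq:acc} cancel. We use this
cancellation repeatedly.

\section{Analysis of the Problem with Many Channels}\label{sec:main}

\subsection{Key Assumptions/Conditions}\label{sub:cond}

\begin{enumerate}[({C}1)]
\item \emph{No recall.}
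\begin{enumerate}[(a)]
\item $P^kf(i)<0$ for all $i\in D$ and $k\ge1$.
\item $\beta^{k-1}P^kf(i)<Pf(i)$ for all $i\in C$ and $k\ge2$.
\end{enumerate}
By Property~\ref{p:index}(ii), part (a) says that a channel abandoned in $D$ stays
below a fresh channel in index while it is idle. Part (b) says that postponing the
use of a channel seen in $C$ lowers its value.

\item \emph{Non-degenerate recovery.} There are $\rho\in(0,1)$ and a matrix $B$
with
\[
P^k=\one\mu+\rho^kB+o(\rho^k).
\]
The vector $\psi=-Bf$ is positive on $D$. For distinct $i,j\in D$, the ratio
$\psi(i)/\psi(j)$ is not of the form $\rho^m$ with $m\in\mathbb Z$.
\end{enumerate}
Both conditions concern a single channel. Theorem~\ref{thm:dich} shows that (C1)
implies (C2) for almost every $(P,R)$.

As an example, take $\beta=1$ and
\begin{equation}\label{eq:ex}
\mu=(0.6,\,0.3,\,0.1),\qquad P=0.9\,\mathrm{Id}+0.1\,\one\mu,\qquad
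R=(0,1,3)^{\mathsf T}.
\end{equation}
Then $\lambda=33/19$, $f=\frac1{19}(-33,-14,240)^{\mathsf T}$ and $P^kf=0.9^kf$.
So (C1) holds with $C=\{3\}$, and (C2) holds because $14/33$ is not a power of
$9/10$.

We assume (C1) and (C2) for the rest of this section.

\subsection{Properties of the Channels' Evolution}

We divide the labels into three kinds. The label $(i,k)$ with $i\in C$ is
\emph{live} if $k=1$ and \emph{stray} if $k\ge2$. The labels $(i,k)$ with
$i\in D$, and the fresh label, are \emph{resting}. The \emph{debt} of a resting
label is
\[
d(b)=-bf .
\]
The fresh label has debt zero, and every other resting label has positive debt.

\begin{prop}\label{p:geom}
There are constants $c_1,c_2,c,\eta_0>0$ and $\gamma,\theta\in(0,1)$, with
$\eta_0<d(i,1)$ for all $i\in D$, such that the following hold.
\begin{enumerate}[(i)]
\item $c_1\rho^k\le d(i,k)\le c_2\rho^k$ for $i\in D$ and $k\ge1$. Also
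$\|b-\mu\|\le c\,d(b)$ for every resting $b$.
\item If $b$ and $b'$ are distinct resting labels with
$d(b)\le d(b')\le\eta_0$, then $d(b)\le(1-\gamma)d(b')$ and
\[
\|b-b'\|\le c\bigl(d(b')-d(b)\bigr),\qquad
0\le d(b'^\uparrow)-d(b^\uparrow)\le\theta\bigl(d(b')-d(b)\bigr).
\]
\end{enumerate}
\end{prop}

Taking $b$ fresh in (ii) shows that a debt of at most $\eta_0$ stays at most
$\eta_0$ while the channel is idle.

\begin{prop}\label{p:rank}
Live labels have index greater than $\lambda$, and resting labels have index at
most $\lambda$. There is $\eta_1>0$ such that $\nu(b)>\nu(b')$ whenever $b,b'$ are
resting, $d(b)\le\eta_1$ and $d(b)<d(b')$.
\end{prop}

\subsection{A Property of the Expected Reward}

A configuration is \emph{clean} if it has no stray label. By \eqref{eq:ages}, it
has at most $M$ live labels. A \emph{least-debt action} senses all live channels
and fills the remaining places with the resting channels of smallest debt. The
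\emph{least-debt rule} $g^d$ always takes such an action, and therefore visits
only clean configurations.

Put
\[
\kappa=\min_{i\in C}\ \inf_{k\ge2}\bigl[Pf(i)-\beta^{k-1}(P^kf(i))^+\bigr].
\]
This is positive by (C1)(b), since $P^kf\to0$. Define the \emph{cost} of a slot as
the total debt of the resting channels that are sensed, plus $\kappa$ for each
live channel that is not sensed. Let $L^g_T$ be the expected sum of the costs in
slots $t<T$, with weights $\beta^t$.

\begin{prop}\label{p:cost}
For every $g$ and $T$,
\[
J^g_T\le M\lambda\sum_{t<T}\beta^t-L^g_T,\qquad
J^{g^d}_T\ge M\lambda\sum_{t<T}\beta^t-L^{g^d}_T-\beta^TM\max W .
\]
\end{prop}

It therefore suffices to show that $g^d$ minimizes $L^g_T$ for every $T$.

\subsection{Properties of the Minimal Cost}\label{sub:aux}

We first solve an \emph{auxiliary problem} on clean configurations. It differs
from the cost problem in one respect: a live channel that is not sensed costs
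$\kappa/2$ and becomes fresh. For a clean configuration $s$ and a set $u$ of $M$
channels, let $\ell(s,u)$ be the auxiliary cost and $\tilde s$ the random next
configuration. Define
\[
V_0=0,\qquad Q_T(s,u)=\ell(s,u)+\beta EV_{T-1}(\tilde s),\qquad
V_T(s)=\min_uQ_T(s,u).
\]
Permuting the labels does not change $V_T$. We write $V_T(b,s)$ or $V_T(b,b',s)$
to display one or two labels, and $s$ then denotes the remaining ones.

Let $H$ be the stochastic matrix whose $i$th row is $P_i$ for $i\in C$ and $\mu$
for $i\in D$. It describes the states seen by a user who keeps a channel in $C$
and otherwise draws a fresh one. Under $H$ every state leads to $D$, and the rows
indexed by $D$ are positive. So $H$ is irreducible and aperiodic, and
\[
\Theta=\sum_{m\ge0}\max_{i,j}\|H^m(i,\cdot)-H^m(j,\cdot)\|\in[1,\infty).
\]
The seminorm $|v|_*=\sum_{m\ge0}\osc(H^mv)$ satisfies
\begin{equation}\label{eq:norm}
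\osc v\le|v|_*\le\Theta\osc v,\qquad
|Hv|_*=|v|_*-\osc v\le(1-1/\Theta)|v|_* .
\end{equation}

Set
\[
A=\lfloor N/M\rfloor-2,\qquad \eta=c_2\rho^A,\qquad
\Gamma=2\eta\Bigl(A+\frac1{1-\rho}\Bigr),\qquad \Delta=4\Theta^2\Gamma .
\]
The precise meaning of ``many channels'' is
\begin{equation}\label{eq:small}
A\ge1\qquad\text{and}\qquad 4\Delta<\min\{\kappa,\ \eta_0,\ (1-\theta)/c\}.
\end{equation}
This holds whenever $N/M$ is large enough, and we assume it in the rest of this
subsection. Note that $2\eta\le\Gamma\le\Delta/4$ and $c\Delta<1$.

Call a resting label \emph{cheap} if its debt is at most $\eta$. By
\eqref{eq:ages}, at least $N-MA\ge2M$ labels have age greater than $A$. Hence
\begin{equation}\label{eq:cheap}
\text{every clean configuration has at least $M+1$ cheap labels.}
\end{equation}
For a resting label $b$, let $b^{\uparrow m}$ be the label $m$ idle slots later,
and put $G(b)=2\sum_{m\ge0}\min\{\eta,d(b^{\uparrow m})\}$. Since
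$d(b^{\uparrow m})\le c_2\rho^m$,
\begin{equation}\label{eq:G}
G(b)=2\min\{\eta,d(b)\}+G(b^\uparrow)\le\Gamma .
\end{equation}

The next four properties hold for every $T$, whenever the lists that appear in
them are clean configurations.

\begin{prop}\label{p:one}
The function $i\mapsto V_T((i,1),s)$ has $|\cdot|_*$-seminorm at most $\Delta$. In
particular, its oscillation is at most $\Delta$.
\end{prop}

\begin{prop}\label{p:coarse}
If $b$ and $b'$ are resting, then $V_T(b',s)-V_T(b,s)\le G(b')$.
\end{prop}

\begin{prop}\label{p:fine}
If $b$ and $b'$ are resting and $d(b)\le d(b')\le\eta_0$, then
\[
V_T(b',s)-V_T(b,s)\le(1+c\Delta)\bigl(d(b')-d(b)\bigr).
\]
\end{prop}

\begin{prop}\label{p:greedy}
For $T\ge1$, every least-debt action minimizes $Q_T(s,\cdot)$. For every other
action $u$ there is $\delta(s,u)>0$, independent of $T$, such that
$Q_T(s,u)\ge V_T(s)+\delta(s,u)$.
\end{prop}

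We now return to the original dynamics. Put $\delta(s,u)=0$ for least-debt
actions. Let $s_t$ be the configuration in slot $t$, and let $s^\circ$ be obtained
from $s$ by making every stray label fresh.

\begin{prop}\label{p:stray}
For every $T$ we have $L^{g^d}_T=V_T(s_0)$, and every policy $g$ satisfies
\[
L^g_T\ge V_T(s_0)+E^g\sum_{t<T}\beta^t\delta(s_t^\circ,U_t).
\]
\end{prop}

\subsection{Optimality of the Gittins Index Rule}

\begin{theorem}\label{thm:main}
Assume (C1) and (C2). There is $c_0=c_0(P,R,\beta)$ such that the following hold
for all $M\ge1$ and $N\ge c_0M$.
\begin{enumerate}[(i)]
\item The Gittins index rule is optimal for Problem (P1) if $\beta<1$, and for
Problem (P2) if $\beta=1$. More precisely, for every policy $g$ and every $T$,
\[
J^g_T\le J^{g^G}_T+\beta^TM\max W .
\]
\item If $\beta<1$, every optimal policy almost surely senses $M$ channels of
largest Gittins index in every slot.
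\item The optimal value satisfies
$\lambda-c_2\rho^{\lfloor N/M\rfloor-2}\le J^{g^G}\le\lambda$.
\end{enumerate}
Parts (i) and (iii) hold with $g^d$ in place of $g^G$ whenever \eqref{eq:small}
holds.
\end{theorem}

\begin{proof}
Assume \eqref{eq:small}. Properties~\ref{p:cost} and~\ref{p:stray} give
\begin{equation}\label{eq:final}
J^g_T\le J^{g^d}_T+\beta^TM\max W-E^g\sum_{t<T}\beta^t\delta(s_t^\circ,U_t).
\end{equation}
Letting $T\to\infty$, after dividing by $T$ if $\beta=1$, proves (i) for $g^d$.

Suppose that $\beta<1$ and that, with positive probability, $g$ takes an action
that is not least-debt. The first such action is taken in a clean configuration,
where $\delta>0$. So \eqref{eq:final} gives $J^g<J^{g^d}$.

By \eqref{eq:cheap}, the cost of $g^d$ in each slot lies in $[0,M\eta]$.
Property~\ref{p:cost} then gives (iii) for $g^d$.

Finally, choose $c_0$ so that $N\ge c_0M$ implies both \eqref{eq:small} and
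$\eta\le\eta_1$. By \eqref{eq:cheap} and Property~\ref{p:rank}, in every clean
configuration the actions of the Gittins index rule are exactly the least-debt
actions. This proves (i)--(iii) for $g^G$.
\end{proof}

\subsection{Discussion}

Property~\ref{p:cost} alone shows that $g^d$ is within $O(\rho^{N/M})$ of optimal.
Exact optimality is harder, because the debts being compared can be far smaller
than $\rho^{N/M}$. Choosing one old channel over another also changes the
distribution of the next observation, and with it the timing of all later visits.
Property~\ref{p:one} bounds the total effect of one observation by $\Delta$, for
every $T$ and $M$. The effect of the choice is therefore at most
$\Delta\|b-b'\|$. By (C2), this is a small \emph{fraction} of the difference in
debts, however small that difference is.

The rule is easy to run. The user keeps one first-in first-out list of abandoned
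channels for each state in $D$, and compares only the heads of these lists once
the fresh channels are used up. For a single state in $D$ this is round robin.

\section{Sharpness of the Conditions}\label{sec:sharp}

Consider the strict failure of (C1):
\begin{equation}\tag{F}\label{eq:F}
\beta^{k-1}P^kf(i)>W(i)\qquad\text{for some $i\in S$ and $k\ge2$.}
\end{equation}
Say that a policy \emph{waits $a$ slots} if it never senses a channel whose age
lies in $\{2,\dots,a\}$. In Theorem~\ref{thm:main} the optimal policy senses only
live and cheap channels. By Property~\ref{p:geom}(i), it therefore waits any
prescribed number of slots once $N/M$ is large. Under \eqref{eq:F}, policies of
this kind lose a constant.

\begin{theorem}\label{thm:conv}
Suppose that all entries of $P$ are positive and that \eqref{eq:F} holds. There
are $\epsilon_0>0$ and integers $M_0,a\ge1$ such that, for all $M\ge M_0$ and
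$N\ge(a+2)M$:
\begin{enumerate}[(i)]
\item some policy has $J^g\ge\lambda+2\epsilon_0$;
\item every policy that waits $a$ slots has $J^g\le\lambda+\epsilon_0$;
\item if (C1)(a) holds, then $J^{g^G}\le\lambda$, so the Gittins index rule is not
optimal.
\end{enumerate}
If \eqref{eq:F} holds with $i\in D$, one can take $M_0=1$.
\end{theorem}

\begin{proof}
Let $\omega(a)=\sup_{m>a}\max_j|P^mf(j)|$, which tends to $0$ as $a\to\infty$. Let
$p$ be the smallest entry of $P$. Every belief has all its entries at least $p$.
Take $i,k$ from \eqref{eq:F}, and choose $M_0$ so that
\[
\zeta:=\bigl(1-(1-p)^{M_0}\bigr)\beta^{k-1}P^kf(i)-W(i)>0 .
\]
If $i\in D$, then $W(i)=0$ and $M_0=1$ suffices.

Consider first $M_0$ plays and $(a+2)M_0$ channels, with the following policy.
After each slot $t\in\{0,k,2k,\dots\}$ in which some channel is seen in state $i$,
\emph{park} one such channel. Do not sense it in slots $t+1,\dots,t+k-1$. Sense it
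in slot $t+k$ if some channel was seen in $D$ in slot $t+k-1$; in either case it
then ceases to be parked. Every other channel seen in $C$ is sensed again in the
next slot. The remaining places go to unparked channels of age greater than $a$.
By \eqref{eq:ages} there are enough of these, since at most one channel is parked
at a time.

We evaluate \eqref{eq:acc}. The terms of channels that are kept cancel. Each
channel of age greater than $a$ has $bf\ge-\omega(a)$. A parking after slot $t$
contributes $-\beta^{t+1}W(i)$, and also $\beta^{t+k}P^kf(i)$ if the channel is
sensed in slot $t+k$. This happens with conditional probability at least
$1-(1-p)^{M_0}$. So a parking contributes at least $\beta^{t+1}\zeta$ in
conditional expectation, and it occurs with probability at least $p$ at each
multiple of $k$. At most $M_0+1$ terms are left unpaired at the horizon, and they
vanish in the limit. Since $(1-\beta)/(1-\beta^k)\ge1/k$ for $\beta<1$, both
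criteria give
\[
J^g\ge\lambda+8\epsilon_0-\omega(a),\qquad
\epsilon_0:=\frac{p\beta\zeta}{8kM_0}.
\]

For $M\ge M_0$, run $\lfloor M/M_0\rfloor$ copies of this policy on disjoint sets
of channels. They account for at least half of the plays. For the other plays, use
the same policy without parking on the remaining channels. This gives
$J^g\ge\lambda+4\epsilon_0-\omega(a)$. Choosing $a$ with
$\omega(a)\le\epsilon_0$ proves (i).

For (ii), pair each play of a label $(j,1)$ in \eqref{eq:acc} with the $W$-term of
the preceding observation. The pair is a positive multiple of $Pf(j)-W(j)\le0$.
Every other play has $bf\le\omega(a)$, and the unpaired $W$-terms are nonpositive.

For (iii), Property~\ref{p:index}(ii) and (C1)(a) show that in a clean
configuration only the live channels have index above $\lambda$. So $g^G$ senses
all of them and never creates a stray label. All its other plays have $bf\le0$,
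and \eqref{eq:acc} gives $J^{g^G}\le\lambda$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:conv} together cover almost every instance.
Below, ``almost every'' refers to Lebesgue measure on the stochastic matrices and
on $\mathbb R^K$.

\begin{theorem}\label{thm:dich}
Fix $K\ge2$ and $\beta\in(0,1]$. Almost every $P$ has positive entries and the
following two properties.
\begin{enumerate}[(i)]
\item For almost every $R$, exactly one of two cases occurs: both (C1) and (C2)
hold, or \eqref{eq:F} holds.
\item If $P$ has a positive eigenvalue of largest modulus among its eigenvalues
other than $1$, the first case occurs on a nonempty open set of reward vectors.
Otherwise \eqref{eq:F} holds for almost every $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost every $P$ has positive entries and satisfies the following.
\begin{enumerate}[(a)]
\item Its eigenvalues $\rho_1=1,\rho_2,\dots,\rho_K$ are distinct and nonzero, and
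no real eigenvalue has the same modulus as another eigenvalue.
\item No right eigenvector has a zero entry.
\item If $P\phi=\rho\phi$ with $\rho\neq1$ real and $\phi\ne0$, then
$\phi(i)\ne\rho^m\phi(j)$ for all $i\ne j$ and $m\in\mathbb Z$.
\end{enumerate}
For (a), multiply $\det P$, all $(\rho_i^2-\rho_j^2)^2$ with $i<j$, and all
$\rho_i^2-\rho_j\rho_l$ with $i,j,l$ distinct. The product is symmetric in the
eigenvalues, so it is a polynomial in $P$. It is nonzero at a suitable triangular
stochastic matrix, and it vanishes if (a) fails. For (b), a zero $i$th entry makes
the $i$th rows of $P^0,\dots,P^{K-1}$ linearly dependent. Their determinant is a
polynomial in $P$ that is nonzero at a cyclic permutation matrix. For (c), fix
$i,j,m$. The pairs formed by a real $\rho\notin\{0,1\}$ and a line
$\mathbb R\phi\neq\mathbb R\one$ with $\phi(i)=\rho^m\phi(j)$ form a semialgebraic
set of dimension at most $K-1$. For each pair, the equations $P\one=\one$ and
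$P\phi=\rho\phi$ leave $K(K-2)$ dimensions. The total is less than $K(K-1)$.

Fix such a $P$, with right eigenvectors $\phi_2,\dots,\phi_K$ for
$\rho_2,\dots,\rho_K$. Each $f$ with $\mu f=0$ can be written as
$\sum_{j\ge2}\alpha_j\phi_j$. By (a) and (b), each of the countably many equations
\[
\alpha_j=0,\qquad P^kf(i)=0\ \ (k\ge1),\qquad
\beta^{k-1}P^kf(i)=Pf(i)\ \ (k\ge2)
\]
defines a proper subspace of $\{f:\mu f=0\}$. By \eqref{eq:f}, $R$ is a Lipschitz
function of $(\lambda,f)$, and this pair ranges in a space of dimension $K$. So
for almost every $R$ none of these equations holds.

Take such an $R$, and suppose that \eqref{eq:F} fails. Then (C1) holds. For
$i\in D$, the series $-\sum_{k\ge1}P^kf(i)x^k$ has positive coefficients. It is a
rational function whose poles are exactly $1/\rho_2,\dots,1/\rho_K$. Pringsheim's
theorem states that a power series with nonnegative coefficients and finite radius
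of convergence is singular at that radius \cite[Thm.~IV.6]{FS}. Hence
$\rho=\max_{j\ge2}|\rho_j|$ is an eigenvalue, and by (a) it is the only one of
that modulus. Thus $P^k=\one\mu+\rho^kB+o(\rho^k)$, and $Bf$ is an eigenvector for
$\rho$. It is nonpositive on $D$ by (C1), hence negative there by (b). With (c),
this gives (C2). Since (C1) and \eqref{eq:F} exclude each other, we have proved
(i) and the second sentence of (ii).

Finally, let $\rho>0$ be the largest eigenvalue in modulus other than $1$, with
real eigenvector $\phi$. The matrices $\rho^{-k}(P^k-\one\mu)$ are bounded. So if
$\mu v=0$ and $v$ is close to $\phi$, then $\rho^{-k}P^kv$ is close to $\phi$
uniformly in $k$. By (b) and (c), such a $v$ satisfies (C1) and (C2) in the role
of $f$. By Property~\ref{p:index}(iii), it is the vector $f$ of the reward
$R=z\one+v-\beta(Pv)^+$. For $v$ near $\phi$ the map $(z,v)\mapsto R$ is linear
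and injective, so its image is open.
\end{proof}

\section{The Block-Fading Channel Model}\label{sec:block}

In this model a channel keeps its state for a geometric time of mean
$\tau_c=1/(1-\rho)$, and then draws a new state from $\mu$:
\begin{equation}\label{eq:block}
P=\rho\,\mathrm{Id}+(1-\rho)\one\mu,\qquad 0<\rho<1 .
\end{equation}
For $K=2$ these are the positively correlated channels of \cite{ALJZK}.

\begin{theorem}\label{thm:block}
Let $P$ be given by \eqref{eq:block}, with $\mu$ positive and $R$ not constant.
Then $\lambda$ is the unique solution of
\begin{equation}\label{eq:expectile}
\sum_i\mu(i)\bigl(R(i)-\lambda\bigr)^+
=(1-\beta\rho)\sum_i\mu(i)\bigl(\lambda-R(i)\bigr)^+ .
\end{equation}
Suppose that no $R(i)$ equals $\lambda$. Suppose also that
$(\lambda-R(i))/(\lambda-R(j))$ is not an integer power of $\rho$ for distinct
states $i,j$ with rewards below $\lambda$. Both assumptions hold for almost every
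$R$. Then (C1) and (C2) hold, and for large $N/M$ the following policy is optimal.
\begin{quote}
Keep every channel just seen in a state $i$ with $R(i)>\lambda$. Fill the other
places with fresh channels, and then with the channels whose labels $(i,k)$ have
the smallest values of $\rho^k(\lambda-R(i))$.
\end{quote}
Explicitly, let $0\le R\le1$. Let $\epsilon>0$ be at most $\rho$ and at most every
$|R(i)-\lambda|$, and such that $d\le(1-\epsilon)d'$ for any two positive numbers
$d<d'$ of the form $\rho^k(\lambda-R(i))$. Then the policy is optimal whenever
$A=\lfloor N/M\rfloor-2\ge1$ and
\begin{equation}\label{eq:explicit}
64\,\tau_c^3\,(A+\tau_c)\,\rho^A<\epsilon^2 .
\end{equation}
\end{theorem}

\begin{proof}
The left side of \eqref{eq:expectile} minus the right side is continuous and
strictly decreasing in $\lambda$, and changes sign. Let $z$ be its root, and put
$v=(R-z\one)^+/(1-\beta\rho)-(z\one-R)^+$. Then $\mu v=0$, $P^kv=\rho^kv$ and
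$R=z\one+v-\beta(Pv)^+$. So $(\lambda,f)=(z,v)$ by Property~\ref{p:index}(iii).

The two assumptions now give (C1) and (C2), with $d(i,k)=\rho^k(\lambda-R(i))$.
They exclude only countably many proper subspaces of vectors $f$, and hence, as in
Theorem~\ref{thm:dich}, a null set of $R$. The policy described is $g^d$.

For the explicit bound, note that a resting label $b=(i,k)$ has
$\|b-\mu\|\le\rho^k\le d(b)/\epsilon$. So Property~\ref{p:geom} holds with
$c_2=1$, $\gamma=\epsilon$, $c=2/\epsilon^2$, $\theta=\rho$ and
$\eta_0=\epsilon^2/2$. Moreover
$\kappa=\rho\min_{i\in C}(R(i)-\lambda)\ge\epsilon^2$. Every row of $H$ is at
least $(1-\rho)\mu$ entrywise, so $\Theta\le\tau_c$. Thus
$\Delta\le8\tau_c^2(A+\tau_c)\rho^A$, and \eqref{eq:explicit} implies
\eqref{eq:small}. Theorem~\ref{thm:main} applies.
\end{proof}

Equation \eqref{eq:expectile} says that $\lambda$ is the expectile \cite{NP} of
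the stationary reward at level $1/(2-\beta\rho)$. Necessarily
$\epsilon\le\min\{\rho,1-\rho\}$. So \eqref{eq:explicit} holds once $N/M$ exceeds
an absolute constant times $\tau_c\log(1/\epsilon)$.

\section{Myopic Policy vs.\ Gittins Index Rule}\label{sec:myopic}

The myopic policy $g^m$ senses the $M$ channels with the largest values of $bR$.
Consider block fading with no $R(i)$ equal to $\mu R$. Then $g^m$ is the policy of
Theorem~\ref{thm:block} with the mean $\mu R$ in place of $\lambda$.

To find its value, let $w(i)=1/(1-\beta\rho)$ if $R(i)>\mu R$, and $w(i)=1$
otherwise. Put
\[
\lambda^m=\frac{\sum_i\mu(i)w(i)R(i)}{\sum_i\mu(i)w(i)},\qquad
f^m(i)=w(i)\bigl(R(i)-\lambda^m\bigr).
\]
Let $W^m$ equal $\rho f^m$ on the states that $g^m$ keeps, and $0$ elsewhere. Then
$\mu f^m=0$ and $R=\lambda^m\one+f^m-\beta W^m$, so \eqref{eq:acc} holds with
$\lambda^m,f^m,W^m$. The terms of kept channels cancel. By \eqref{eq:ages}, every
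replacement is fresh or has an age $k$ with $\rho^k=O(\rho^{N/M})$. Hence
$J^{g^m}=\lambda^m+O(\rho^{N/M})$.

In example \eqref{eq:ex} this gives $\lambda^m=30/23\approx1.30$, against
$\lambda=33/19\approx1.74$. The ratio can be arbitrarily large. Take $\beta=1$,
$R=(0,1,x)^{\mathsf T}$ and $\mu=(\frac12,\frac12-x^{-2},x^{-2})$ with $x>2$. Then
$\lambda^m<2$ for every $\rho$, while $\lambda\to x$ as $\rho\to1$. Keeping the
channels seen in $C$ and filling with the oldest ones earns
$\lambda-O(\rho^{N/M})$, by \eqref{eq:acc}.

We now turn to the setting of \cite{OT}, where $M=1$ and $\beta<1$. Write
$b\ge_{st}b'$ if $\sum_{j\ge i}b(j)\ge\sum_{j\ge i}b'(j)$ for $i=2,\dots,K$, and
$b>_{st}b'$ if all these inequalities are strict. Conditions (A1) and (A3) of
\cite{OT} read
\begin{equation}\label{eq:OT}
P_K\ge_{st}\dots\ge_{st}P_1,\qquad P_1P\ge_{st}P_{L-1},\qquad P_L\ge_{st}P_KP,
\end{equation}
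for some $L\in\{2,\dots,K\}$. Their (A2) concerns the initial beliefs, and their
(A4) separates the rewards and makes $R$ nondecreasing. They identify the myopic
policy with the Gittins index rule after time $0$ when $L=K$, and leave $L\ne K$
open. Part (i) below settles this, up to ties in the index.

\begin{theorem}\label{thm:OT}
Let $R$ be nondecreasing and let $P_K\ge_{st}\dots\ge_{st}P_1$.
\begin{enumerate}[(i)]
\item If $\beta<1$ and $b\ge_{st}b'$, then $\nu(b)\ge\nu(b')$. Hence, under
(A1)--(A4) of \cite{OT} with any $L$, the myopic policy selects a channel of
largest Gittins index in every slot.
\item If all the relations in \eqref{eq:OT} hold with $>_{st}$, then (C1) and (C2)
hold, with $C=\{L,\dots,K\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $v\mapsto R-z\one+\beta(Pv)^+$ preserves nondecreasing vectors. Its $m$th
iterate from $0$ is the supremum defining $f_z$, restricted to $\tau\le m$. These
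iterates converge to $f_z$, so $f_z$ is nondecreasing.

(i) With $z=\nu(b')$ we get $bf_z\ge b'f_z=0$, so $\nu(b)\ge z$ by
Property~\ref{p:index}(ii). Under (A1)--(A3) the beliefs are totally ordered by
$\ge_{st}$ in every slot \cite[Property~3]{OT}, and the myopic policy of \cite{OT}
selects the largest.

(ii) Every distribution of the form $bP^2$, including $\mu$, lies between $P_1P$
and $P_KP$. It therefore lies strictly between $P_{L-1}$ and $P_L$. All the
vectors $P^kf$ are nondecreasing and not constant. For $i<L$ and $k\ge1$ we get
\[
P^kf(i)=P_i(P^{k-1}f)<\mu P^{k-1}f=0 .
\]
For $i\ge L$ and $k\ge2$ we get $Pf(i)\ge P_Lf>\max\{0,P^kf(i)\}$. This is (C1).

The matrix $P$ acts on the increments $v(j+1)-v(j)$ of a vector through the matrix
with entries $\sum_{l>j}(P_{i+1}(l)-P_i(l))$, which are positive. The
Perron--Frobenius theorem gives the expansion in (C2), and shows that $\phi=Bf$ is
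strictly increasing, with $P\phi=\rho\phi$ and $\mu\phi=0$. From
$P_1P\phi>P_{L-1}\phi$ we obtain $\phi(L-1)<\rho\phi(1)<0$. So $\psi=-\phi$ is
positive on $D$, and $\rho<\psi(i)/\psi(j)<1$ for $j<i<L$. This is (C2).
\end{proof}

\section{Conclusion}\label{sec:concl}

For identical, initially stationary channels satisfying (C1) and (C2), the Gittins
index rule is exactly optimal whenever the sensed fraction is small enough. The
agreement between the two rules observed in \cite{OT} thus has a one-sided
extension: with long memory the myopic policy can fail badly while the Gittins
index rule remains optimal.

We make no claim for small $N/M$. For finite horizons we prove only the bounded
loss in Theorem~\ref{thm:main}(i). When an abandoned channel can overtake a fresh
one, Theorem~\ref{thm:conv} shows, for positive $P$, that returning to it pays. In
that case we have not determined the optimal policy, nor whether the Gittins index
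rule is optimal.

\appendices

\section{}

\begin{proof}[Proof of Property~\ref{p:index}]
(i) For $\beta<1$, $f_z$ is clearly finite. For $\beta=1$, let $w$ solve the
Poisson equation $w=R-(\mu R)\one+Pw$. Optional stopping gives
\[
E_i\sum_{t<\tau}\bigl(R(X_t)-z\bigr)
=w(i)-E_iw(X_\tau)-(z-\mu R)E_i\tau\le\osc w .
\]
So $f_z(i)$ is a finite supremum of affine functions of $z$ on the open interval
$I$, and is therefore continuous. Conditioning on the decision taken after the
first observation gives the equation.

For $\beta<1$ the equation is a contraction, so its solution is unique. Let
$\beta=1$ and let $v$ be a solution. Then $\mu Pv=\mu v<\mu(Pv)^+$, so $Pv$ has a
negative entry. Hence $\tau^*=1+\min\{t:Pv(X_t)\le0\}$ has finite mean. For any
admissible $\tau$ we have, on $\{t<\tau\}$,
\[
v(X_t)\ge R(X_t)-z+1_{\{\tau>t+1\}}Pv(X_t),
\]
with equality if $\tau=\tau^*$. Summing over $t<\tau$ and taking expectations
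gives $v=f_z$.

(ii) Since $\tau$ may depend on $X_0$, we have
$bf_z=\sup_\tau E_b\sum_{t<\tau}\beta^t(R(X_t)-z)$. This is positive exactly when
$\nu(b)>z$. If $\nu(b)<z$, it is at most $\nu(b)-z<0$. If $\nu(b)=z$, it is zero
by continuity in $z$.

(iii) Take $\tau=2$ if $PR(X_0)>\mu R$, and $\tau=1$ otherwise. Since $PR$ is not
constant, this shows $\lambda>\mu R$. Parts (i) and (ii) then give \eqref{eq:f}.
If $Pf=0$, then \eqref{eq:f} would make $PR$ constant. As $\mu Pf=0$, the vector
$Pf$ has entries of both signs.

For the converse, $m=\max Pv$ is positive and $z-\mu R=\beta\mu(Pv)^+>0$. If $PR$
were constant, it would equal $(\mu R)\one$, and $Pv=PR-z\one+\beta P(Pv)^+$ would
give $m<\beta m$. So $PR$ is not constant. Now $v=f_z$ by (i), and $\nu(\mu)=z$ by
(ii).
\end{proof}

\begin{proof}[Proof of Property~\ref{p:acc}]
By \eqref{eq:f}, $R(X^n_t)-\lambda=f(X^n_t)-\beta W(X^n_t)$. Given the history and
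$U_t$, the conditional mean of $f(X^n_t)$ is $b^n_tf$.
\end{proof}

\section{}

\begin{proof}[Proof of Property~\ref{p:geom}]
For $i\in D$, the numbers $\rho^{-k}d(i,k)$ are positive by (C1) and converge to
$\psi(i)>0$ by (C2). Also $\|P^k(i,\cdot)-\mu\|=O(\rho^k)$. This gives (i), with
some constant $c'$ in place of $c$.

In (ii), the ages of $b$ and $b'$ tend to infinity as $\eta_0\to0$. All the
$o(\cdot)$ terms below refer to this limit and are uniform in $b,b'$. By (C2), the
numbers $\rho^m\psi(i)/\psi(j)$ with $i,j\in D$, $m\in\mathbb Z$ and
$(i,m)\ne(j,0)$ are bounded away from $1$. Since $d(i,k)=\rho^k\psi(i)(1+o(1))$,
there is $\gamma\in(0,1)$ such that $d(b)\le(1-\gamma)d(b')$ for all small
$\eta_0$. This is trivial if $b$ is fresh. It follows that
$d(b')\le(d(b')-d(b))/\gamma$. Therefore
\[
\|b-b'\|\le2c'd(b')\le\frac{2c'}{\gamma}\bigl(d(b')-d(b)\bigr)
\]
and
\[
d(b'^\uparrow)-d(b^\uparrow)=\rho\bigl(d(b')-d(b)\bigr)+o\bigl(d(b')\bigr)
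=(\rho+o(1))\bigl(d(b')-d(b)\bigr).
\]
Take $c=2c'/\gamma$, $\theta=(1+\rho)/2$ and $\eta_0$ small enough.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:rank}]
The first sentence follows from Property~\ref{p:index}(ii) and (C1)(a).

Let $P_C$ be $P$ with the rows indexed by $D$ set to zero. Since $P$ is
irreducible and $D$ is nonempty, $h=\sum_{m\ge0}(\beta P_C)^m\one$ is finite, and
$h\ge\one$. By (C1)(a), $Pf$ has no zero entry. So for $z$ near $\lambda$, the
entries of $Pf_z$ have the same signs as those of $Pf$. Then
$f_z=R-z\one+\beta P_Cf_z$, which gives $f_z=f+(\lambda-z)h$. By
Property~\ref{p:index}(ii), every resting label of small enough debt satisfies
\begin{equation}\label{eq:nu}
\nu(b)=\lambda-\frac{d(b)}{bh}\ge\lambda-d(b).
\end{equation}

As $d(b)\to0$ we have $bh\to\mu h$. Distinct small debts have ratio at most
$1-\gamma$. Hence there is $\eta'>0$ such that, among the labels with debt at most
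$\eta'$, \eqref{eq:nu} holds and a smaller debt means a strictly larger index.
Only finitely many resting labels $b'$ have debt above $\eta'$, and each has
$\nu(b')<\lambda$. Choose $\eta_1\le\eta'$ smaller than all these differences
$\lambda-\nu(b')$.
\end{proof}

\section{}

\begin{proof}[Proof of Property~\ref{p:cost}]
We group the terms of \eqref{eq:acc} along each sample path. A play of a resting
label $b$ in slot $t$ has $\beta^tbf=-\beta^td(b)$. An observation in $D$ has no
$W$-term.

Every play of a live or stray label is the first play of its channel after an
observation in $C$. So pair the term $-\beta^{t+1}W(i)$ of an observation $i\in C$
in slot $t$ with the term $\beta^{t+k}P^kf(i)$ of the next play of that channel,
if this play occurs in a slot $t+k<T$. If $k=1$, the pair cancels. If $k\ge2$, or
if $t+1<T$ and there is no such play, the total is at most $-\beta^{t+1}\kappa$.
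This accounts for the cost of leaving the live channel unsensed in slot $t+1$.

There remain the $W$-terms of slot $T-1$, whose sum lies in
$[-\beta^TM\max W,0]$. Both inequalities follow, since $g^d$ senses every live
channel.
\end{proof}

\section{}

\begin{proof}[Proof of Properties~\ref{p:one}--\ref{p:greedy}]
We use induction on $T$. Properties~\ref{p:one}--\ref{p:fine} are trivial for
$T=0$. Assume that they hold for $T-1$.

In each comparison below, all channels except one or two have the same labels and
receive the same treatment on both sides. We denote their random next labels by
$s'$. These labels are independent of the observations on the remaining channels.
We write $Y_b$ for the label $(Y,1)$ with $Y\sim b$. Property~\ref{p:one} for
$T-1$ gives
\begin{equation}\label{eq:swap}
\bigl|EV_{T-1}(Y_b,\cdot)-EV_{T-1}(Y_{b'},\cdot)\bigr|
\le\Delta\|b-b'\|\le\Delta .
\end{equation}
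If $b$ and $b'$ are resting, Property~\ref{p:geom}(i) and $c\Delta<1$ also give
\begin{equation}\label{eq:absorb}
\Delta\|b-b'\|\le d(b)+d(b').
\end{equation}
Every list at which we evaluate $V_{T-1}$ has no stray label and has the same ages
as a successor of a configuration. It is therefore a clean configuration.

\medskip
\noindent\textbf{Induction step for Property~\ref{p:greedy}.}
Let $u$ be an action that is not least-debt. We find an action $u'$ that improves
on it by an amount independent of $T$.

(i) Suppose that $u$ omits a live channel, with label $b_0$. There are at most $M$
live channels, so $u$ contains a resting channel, with label $b$. Let $u'$ sense
the former instead of the latter. By Property~\ref{p:coarse}, \eqref{eq:G} and
\eqref{eq:swap},
\begin{align*}
Q_T(s,u')-Q_T(s,u)
&=-\frac\kappa2-d(b)
+\beta E\bigl[V_{T-1}(Y_{b_0},b^\uparrow,s')-V_{T-1}(Y_b,\text{fresh},s')\bigr]\\
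&\le-\frac\kappa2+\Gamma+\Delta<0 .
\end{align*}

(ii) Suppose that $u$ contains all live channels. Let $b$ be the label of an
unsensed channel of least debt. It is cheap, by \eqref{eq:cheap}. Some sensed
resting channel has a label $b'$ with $d(b')>d(b)$. Let $u'$ sense $b$ instead of
$b'$. Then
\[
Q_T(s,u')-Q_T(s,u)=d(b)-d(b')
+\beta E\bigl[V_{T-1}(Y_b,b'^\uparrow,s')-V_{T-1}(Y_{b'},b^\uparrow,s')\bigr].
\]
If $d(b')>\eta_0$, this is at most $\eta-\eta_0+\Gamma+\Delta<0$. If
$d(b')\le\eta_0$, apply Property~\ref{p:fine} to $b^\uparrow,b'^\uparrow$, and
then \eqref{eq:swap} and Property~\ref{p:geom}(ii). The difference is at most
\[
\bigl(d(b')-d(b)\bigr)\bigl(-1+(1+c\Delta)\theta+c\Delta\bigr)
\le-\frac{1-\theta}{2}\bigl(d(b')-d(b)\bigr)<0 .
\]

So the minimum is attained only at least-debt actions, with the required gaps.
These actions sense only live and cheap channels, and cheap labels of equal debt
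are identical by Property~\ref{p:geom}(ii). By symmetry, all least-debt actions
have the same value.

\medskip
\noindent\textbf{Induction step for Property~\ref{p:coarse}.}
Let channel 1 carry the displayed label, and let $u$ be optimal at $(b,s)$. We
bound $V_T(b',s)-V_T(b,s)$ by choosing an action at $(b',s)$.

(i) If $1\notin u$, use $u$. The difference is at most
$G(b'^\uparrow)\le G(b')$.

(ii) If $1\in u$ and $b'$ is cheap, use $u$. By \eqref{eq:swap} and
\eqref{eq:absorb}, the difference is at most
\[
d(b')-d(b)+\Delta\|b-b'\|\le2d(b')\le G(b').
\]

(iii) If $1\in u$ and $b'$ is not cheap, \eqref{eq:cheap} gives a cheap channel
outside $u$, with label $b''$. Sense it instead of channel 1. The difference is at
most
\begin{align*}
&d(b'')-d(b)
+\beta E\bigl[V_{T-1}(Y_{b''},b'^\uparrow,s')-V_{T-1}(Y_b,b''^\uparrow,s')\bigr]\\
&\qquad\le d(b'')-d(b)+G(b'^\uparrow)+\Delta\|b-b''\|
\le2\eta+G(b'^\uparrow)=G(b').
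\end{align*}
Here we used Property~\ref{p:coarse} for $T-1$, then \eqref{eq:swap},
\eqref{eq:absorb} and \eqref{eq:G}.

\medskip
\noindent\textbf{Induction step for Property~\ref{p:fine}.}
We may assume $b\ne b'$. At $(b',s)$, use an action that is optimal at $(b,s)$. If
it senses channel 1, the difference is at most $d(b')-d(b)+\Delta\|b-b'\|$.
Otherwise the difference is at most $(1+c\Delta)(d(b'^\uparrow)-d(b^\uparrow))$,
by Property~\ref{p:fine} for $T-1$. In both cases Property~\ref{p:geom}(ii) gives
the claim.

\medskip
\noindent\textbf{Induction step for Property~\ref{p:one}.}
Channel 1 has label $(i,1)$, which is not cheap because $\eta<\eta_0$. So $s$
contains at most $M-1$ live labels and at least $M+1$ cheap ones. Let $u_0$
consist of $M-1$ channels of $s$: all the live ones, and then resting ones of
least debt. Let $\ell_0$ be the total debt of the resting channels in $u_0$. Let
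$n$ be a channel of $s$ outside $u_0$ with least debt. Its label $b$ is cheap.
None of these choices depends on $i$.

By Property~\ref{p:greedy} for $T$, the action $u_0\cup\{1\}$ is optimal if
$i\in C$, and $u_0\cup\{n\}$ is optimal if $i\in D$. Put
$v(j)=EV_{T-1}((j,1),b^\uparrow,s')$. Then $|v|_*\le\Delta$, since $v$ is an
average of functions with this bound. We obtain
\[
V_T((i,1),s)=
\begin{cases}
\ell_0+\beta P_iv, & i\in C,\\
\ell_0+d(b)+\beta EV_{T-1}(Y_b,(i,2),s'), & i\in D.
\end{cases}
\]
In the second line, replacing $(i,2)$ by $b^\uparrow$ changes the expectation by
at most $\Gamma$, by Property~\ref{p:coarse} applied in both directions. The
expectation then equals $bv$, and $|bv-\mu v|\le c\Delta\,d(b)\le\eta$. Hence, for
every $i$,
\[
V_T((i,1),s)=\ell_0+\beta Hv(i)+e(i),\qquad |e(i)|\le2\eta+\Gamma\le2\Gamma .
\]
By \eqref{eq:norm}, the seminorm of this function of $i$ is at most
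\[
(1-1/\Theta)\Delta+4\Theta\Gamma=\Delta .
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:stray}]
The rule $g^d$ senses every live channel, so it has the same dynamics and costs in
the two problems. Property~\ref{p:greedy} gives $L^{g^d}_T=V_T(s_0)$.

For a configuration $s$ with $\sigma(s)$ stray labels, put
$\bar V_T(s)=V_T(s^\circ)-\Delta\sigma(s)$. Suppose that an action $u$ senses $m$
stray channels and omits $l$ live ones. Its cost is $\ell(s^\circ,u)+l\kappa/2$.
The next configuration $\hat s$ has $\sigma(s)-m+l$ stray labels.

The configuration $\hat s^\circ$ is distributed as the auxiliary successor of
$(s^\circ,u)$, except that $m$ observations are drawn from stray beliefs instead
of from $\mu$. We change these observations one at a time and apply
Property~\ref{p:one}. This gives
\begin{align*}
\ell(s^\circ,u)+\frac{l\kappa}2+\beta E\bar V_{T-1}(\hat s)
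&\ge Q_T(s^\circ,u)+\frac{l\kappa}2-\beta\Delta m
-\beta\Delta\bigl(\sigma(s)-m+l\bigr)\\
&\ge Q_T(s^\circ,u)-\Delta\sigma(s)\\
&\ge\bar V_T(s)+\delta(s^\circ,u).
\end{align*}
The second inequality uses $\Delta<\kappa/2$, and the third uses
Property~\ref{p:greedy}. Iterate this bound along the trajectory of $g$. Since
$\bar V_0\le0$ and $\bar V_T(s_0)=V_T(s_0)$, the claim follows.
\end{proof}

\end{document}
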